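# Baseline Noise Determines the Rollout Complexity of Policy Mirror Descent for LLM Post-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy mirror descent (PMD) can be implemented by regressing log-probability ratios on rewards minus a baseline. The baseline is either an estimated log-partition function (PMD-part) or the mean reward (PMD-mean). Xu et al. (2026) compare upper bounds for the two and conclude that PMD-mean tolerates limited rollouts better.

We determine the worst-case one-step error of both methods for binary rewards. Suppose the policy class has size $e^d$ and pass rates lie in $[p,1-p]$. To reach failure probability $\varepsilon$, PMD-mean needs $\Theta(d\log(1/\varepsilon)/(p^2\varepsilon))$ rollouts and PMD-part needs $\Theta(d/(p^2\varepsilon^2))$. PMD-part also needs groups of size $\Omega(p^{-3/2}/\varepsilon)$, even with unlimited prompts.

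If probability ratios are capped at the level used in the earlier comparison, the ranking reverses: PMD-part is cheaper by a factor $1/p$, up to logarithms. Adapting the temperature of PMD-mean to each prompt's pass rate saves exactly a factor $1/p$ and requires no cap.

## 1 Introduction

Regression in log-policy space lets a language model learn from stale rollouts without importance weights. The exact regression target of PMD contains a log-partition function, which has to be estimated from a small group of responses. Kimi k1.5 replaces it with the mean reward (Kimi Team, 2025).

Xu et al. (2026) show that this replacement adds a $\chi^2$ penalty to the update. They also bound the error of one empirical step, for a single prompt with $N$ rollouts. Their error terms decay as $N^{-1/4}$ for PMD-mean and $N^{-1/2}$ for PMD-part, and both grow with the largest probability ratio in the policy class. The bound for PMD-mean is the smaller one when rollouts are scarce. They leave open whether its temperature should scale with the pass rate.

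Two upper bounds cannot establish a separation, so we ask:

> *How many rollouts does each method actually need, and when does the implicit regularizer reduce that number?*

**Our results.** Table 1 gives the answer, with matching upper and lower bounds. No algorithm can use fewer than order $d/(p\varepsilon)$ rollouts.

| Method | All realizable classes | Capped classes |
|---|---|---|
| PMD-mean, best common temperature | $\Theta\big(\frac{d\log(1/\varepsilon)}{p^2\varepsilon}\big)$ | $\widetilde\Theta\big(\frac{d}{p^2\varepsilon}\big)$ |
| PMD-part, best common temperature | $\Theta\big(\frac{d}{p^2\varepsilon^2}\big)$ | $\widetilde\Theta\big(\frac{d}{p\varepsilon}\big)$ |
| PMD-mean, temperature set by pass rate | $\Theta\big(\frac{d\log(1/\varepsilon)}{p\varepsilon}\big)$ | $\widetilde\Theta\big(\frac{d}{p\varepsilon}\big)$ |

*Table 1: Rollouts needed for one update to reach failure probability $\varepsilon$. The tilde hides at most a factor $\log(1/(p\varepsilon))$.*

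**Contributions.**

- **Exact rate of PMD-mean.** Its error decays as $1/N$ without any bound on ratios, and a factor $1/\tau$ in the temperature is unavoidable.
- **Exact rate of PMD-part.** Its error decays as $N^{-1/2}$, and its critical group size is $p^{-3/2}$.
- **Separations in both directions.** PMD-mean is better on unrestricted classes and worse on capped ones.
- **Adaptive temperature.** We determine the gain from the pass-rate scaling that Xu et al. suggest.

## 2 Preliminaries

Prompts $x\sim\mathcal D$ and responses $y$ lie in finite sets, rewards are $r(x,y)\in\{0,1\}$, and all policies have full support. Let $J(\pi)$ be the expected reward of $\pi$. The sampling policy $\pi_t$ has pass rate $p_x$ at $x$, and we write $v_x=p_x(1-p_x)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

**Empirical updates.** Draw $m$ independent prompts and a group of $K\ge2$ independent responses for each, giving $N=mK$ rollouts $(x_i,y_i,r_i)$. Let $p_{-i}$ be the mean reward of the other members of the group of rollout $i$. The output $\widehat\pi$ minimizes
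$$\widehat{\mathcal L}(\pi)=\frac12\sum_{i=1}^N\Big(\log\frac{\pi(y_i\mid x_i)}{\pi_t(y_i\mid x_i)}-\widetilde s_i\Big)^2$$
over a class $\Pi$. With $a=e^{1/\tau}-1$, the leave-one-out targets of Xu et al. are
$$\widetilde s_i=\frac{r_i-p_{-i}}{\tau}\quad\text{(PMD-mean)},\qquad \widetilde s_i=\frac{r_i}{\tau}-\log(1+ap_{-i})\quad\text{(PMD-part)}.$$

**Ideal updates.** Write the ideal update as $\pi^\star=\rho\,\pi_t$, and let $\varphi_x$ be its failure probability at $x$. For PMD-part, $\rho=e^{r/\tau}/(1+ap_x)$. For PMD-mean, Theorem 3.1 of Xu et al. states that
$$\log\rho+w_x\rho=\frac{r-p_x}{\tau},\tag{1}$$
where $w_x\ge0$ normalizes $\pi^\star(\cdot\mid x)$. In their notation $w_x=\lambda/\tau^2$, and it sets the strength of the implicit $\chi^2$ penalty.

**Assumption 2.1 (Finite realizable class).** The class $\Pi$ contains the ideal update of the method under study, and $|\Pi|\le e^d$ with $d\ge2$.

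**Assumption 2.2 (Pass rates).** Every $p_x$ lies in $[p,1-p]$, where $0<p\le1/8$.

**Worst-case error.** Let $\mathcal R_{\rm mean}$ and $\mathcal R_{\rm part}$ be the suprema of $\mathbb E[1-J(\widehat\pi)]$ over all instances satisfying these assumptions.

A class is *capped* if $\pi(y\mid x)\le\pi_t(y\mid x)/p_x$ for all its members. Xu et al. compare the methods at this ratio bound, in the limit of small $\tau$ (their Propositions 4.9 and 4.10). We write $\mathcal R^{\rm cap}$ for the supremum over capped classes.

## 3 Tight One-Step Error

Put $f_i=\log(\pi/\pi^\star)(y_i\mid x_i)$ and $z_i=p_{-i}-p_{x_i}$. For both methods, $\widetilde s_i-\log\rho_i=b_i-\kappa_{x_i}z_i$ with $b_i\ge0$, where
$$\begin{aligned}
\kappa_x&=1/\tau,& b_i&=w_{x_i}\rho_i&&\text{(PMD-mean)},\\
\kappa_x&=a/(1+ap_x),& b_i&=\kappa_{x_i}z_i-\log(1+\kappa_{x_i}z_i)&&\text{(PMD-part)}.
\end{aligned}$$
Expanding the square gives
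$$G(\pi):=\widehat{\mathcal L}(\pi)-\widehat{\mathcal L}(\pi^\star)=\sum_i\Big(\tfrac12f_i^2+\kappa_{x_i}z_if_i-b_if_i\Big).\tag{2}$$

The middle term is baseline noise. A policy can fit it by adjusting the log-probabilities of wrong responses that already have negligible mass. This lowers the loss without materially changing the reward, and the saving can hide a real loss of reward elsewhere.

For PMD-mean, the last term of (2) is a weighted log-likelihood, which charges linearly for lost reward. For PMD-part, the charge is essentially quadratic. The theorems below make this precise.

### 3.1 PMD-mean

**Theorem 3.1 (Common temperature).** For all $m\ge1$, $K\ge2$ and $\tau>0$,
$$\mathcal R_{\rm mean}\asymp\min\Big\{1,\ e^{-p/\tau}+\frac dm+\frac{d}{Np\tau}\Big\},\qquad \mathcal R^{\rm cap}_{\rm mean}\gtrsim\min\Big\{1,\frac{d}{Np^2}\Big\}.$$

Groups of size two therefore suffice. However, the one-step convergence of the ideal update as $\tau\to0$ does not survive sampling: at fixed $N$, the worst-case error returns to a constant. The capped lower bound uses only two responses per prompt.

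The factor $1/p^2$ arises from mixing difficulties. Hard prompts force $\tau\lesssim p$, which magnifies the baseline noise on prompts of pass rate $1/2$. Using a temperature $\tau_x$ in the target and in (1) removes this effect.

**Theorem 3.2 (Adaptive temperature).** Let $L\ge1$. If $v_x/(2L)\le\tau_x\le v_x/L$ for all $x$ and $(K-1)p\ge8L$, then
$$\mathcal R_{\rm mean}\lesssim e^{-L}+\frac dm.$$
Conversely, for every rule $\tau_x=\tau(p_x)$ and all $m,K$,
$$\mathcal R_{\rm mean}\gtrsim\min\Big\{1,\ e^{-p/\tau(p)}+\frac{d}{N\tau(p)}\Big\}.$$

### 3.2 PMD-part

The upper bounds for PMD-part assume that groups without a success are rare:
$$\tau\le1,\qquad (K-1)p\ge32\log(e/\tau).\tag{3}$$

**Theorem 3.3 (PMD-part).** Define
$$\Psi=\min\Big\{1,\ \frac{e^{-1/\tau}}p+\frac dm+\frac1{Kp^{3/2}}+\frac1p\sqrt{\frac dN}\Big\}.$$
Under (3), $\mathcal R_{\rm part}\lesssim\Psi$ and $\mathcal R^{\rm cap}_{\rm part}\lesssim d/m+\tau^2/p$. For all $m,K,\tau$,
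$$\sup_{m'\ge m}\mathcal R_{\rm part}(m',K,\tau)\gtrsim\Psi.$$

The third term of $\Psi$ comes from the bias of the logarithm. Additional prompts do not reduce it.

**Proposition 3.4 (Collapse with unlimited prompts).** Fix $K$ and any $\tau$ for which the ideal update at pass rate $p$ fails with probability at most $1/4$. There is an instance with $J(\pi_t)=p$ and $|\Pi|=2$ on which, with probability tending to one as $m\to\infty$, PMD-part returns a policy with
$$J(\widehat\pi)\le\exp\Big(-\frac1{256\sqrt p\,(1+3Kp)}\Big).$$

For example, take $K\asymp p^{-5/4}$ and let $p\to0$. Then the partition function is estimated with vanishing relative error, but the output is worse than the starting policy.

Appendices B and C contain the proofs for this section.

## 4 Implications on Rollout Complexity

### 4.1 Many Prompts

The *rollout complexity* of a method is the least $mK$ such that, for some choice of temperature, the worst-case error is at most $\varepsilon$ with $m$ or more groups of size $K$.

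**Corollary 4.1 (Separations).** Table 1 holds for all $\varepsilon$ below an absolute constant.

On unrestricted classes, the implicit regularizer saves a factor of order $1/(\varepsilon\log(1/\varepsilon))$ over PMD-part. On capped classes, probability cannot escape to very rare responses, so PMD-part no longer needs this protection. PMD-mean with a common temperature still pays for its baseline noise.

### 4.2 A Single Prompt

We now return to the setting analyzed by Xu et al.

**Theorem 4.2 (Single prompt).** For one prompt of pass rate $p$ and one group of $N$ rollouts, the worst-case errors have order
$$\min\Big\{1,\ e^{-p/\tau}+\frac d{Np}+\frac1{N\tau}\Big\}\quad\text{for PMD-mean},$$
$$\min\Big\{1,\ \frac{e^{-1/\tau}}p+\frac d{Np}+\frac1{p\sqrt N}\Big\}\quad\text{for PMD-part, under (3)}.$$

For PMD-mean, Theorem 4.6 and Lemma 4.12 of Xu et al. give a high-probability statistical term of order
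$$\frac{e^{B_+/2}}\tau\Big(\sqrt{d/N}+(p^3/N)^{1/4}\Big),$$
up to logarithms, where $e^{B_+}$ bounds the ratios in $\Pi$. Theorem 4.2 shows that the expected error decays as $1/N$, needs no dependence on $B_+$, and admits no further improvement. Appendix D contains the proofs for this section.

## 5 Related Work

**Baselines in log-ratio regression.** The closest work is Xu et al. (2026). Their Lemma D.1 writes the population excess loss of PMD-mean as a squared error plus a KL term, and they keep the squared error. Our upper bounds start from the empirical form of that identity and keep the likelihood term.

Sakhi et al. (2026) classify population targets by the sign of the multiplier in (1). Huang et al. (2026) study both baselines, treating the gap to the exponential update as a bias that shrinks with smaller steps or additional responses. Brantley et al. (2025) give upper bounds for online regression with an estimated log-partition function. Gao et al. (2024) and Zhang and Zhang (2026) use within-group contrasts that avoid this estimate, and our method-specific lower bounds do not cover them. Prompt-dependent regularization also appears in Matrenok et al. (2026).

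**Pessimism and coverage.** Mixed KL–$\chi^2$ regularization (Huang et al., 2024a) and added likelihood terms (Liu et al., 2024) are known to remove the need to cover every policy. Cao et al. (2026) obtain the same effect from a shifted baseline. Moving probability to an unsampled response is a familiar counterexample device (Song et al., 2024), and coverage-based lower bounds related to our Lemma C.1 appear in Huang et al. (2024b). The new ingredient here is the trade between fitted baseline noise and lost reward, which gives matching rates.

**Techniques.** We use the Hellinger analysis of maximum likelihood (Zhang, 2006), offset processes (Liang et al., 2015), decoupling by a random subset (Vershynin, 2018), and Assouad's hypercube argument.

## 6 Conclusion

The implicit regularizer of PMD-mean yields a fast rate without a ratio bound. With a common temperature it also incurs an extra factor $1/p$, which adapting the temperature to the pass rate removes.

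These are worst-case statements about one exactly optimized step, with each method assessed under its own realizability assumption. The adaptive rule requires knowing $v_x$ within a factor of two before sampling. We do not analyze repeated steps or temperatures estimated from the training group.

## A Auxiliary Lemmas

Throughout, $n=K-1$, and we omit the prompt subscript inside sums. Given its prompt, $z_i$ is centered and independent of $y_i$. We use $v_x\ge p/2$ and two moment facts:

- A centered binomial variable of variance $\sigma^2$ has fourth moment at most $\sigma^2+3\sigma^4$.
- By Hölder's inequality, $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4$.

**Lemma A.1 (Ideal updates).** Let $\rho_+$ and $\rho_-$ be the ratios on correct and wrong responses at $x$. For both methods, $\rho_-\le1\le\rho_+\le1/p_x$.

(a) For PMD-part, $\varphi_x=(1-p_x)/(1-p_x+p_xe^{1/\tau})$ and $\kappa_xp_x=1-\rho_-$.

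(b) For PMD-mean, $w_x\rho\le1/\tau$ and $\rho_-\le e^{-p_x/\tau}$. If $p_x\le1/2$, then $\varphi_x\ge\frac12e^{-1-p_x/\tau}$. If $\tau\le v_x$, then $v_x/(2\tau)\le w_x\le2v_x/\tau$.

*Proof.* The ratio increases with the reward, has mean one, and satisfies $p_x\rho_+=1-\varphi_x$. This gives the first claim. Part (a) follows from the definitions.

For (b), equation (1) gives $w_x\rho_+\le1/\tau$ and
$$\rho_-=e^{-p_x/\tau-w_x\rho_-},\qquad w_x(1-\varphi_x)=v_x/\tau-p_x\log\rho_+.$$
Here $0\le p_x\log\rho_+\le p_x\log(1/p_x)\le1/e$.

If $\varphi_x\le1/2$, then $w_x\le2v_x/\tau$, so $w_x\rho_-\le2(p_x/\tau)e^{-p_x/\tau}\le1$. This proves the lower bound on $\varphi_x$, which is trivial when $\varphi_x>1/2$. Finally, $\tau\le v_x$ implies $\varphi_x\le1/e$ and $w_x\ge v_x/\tau-1/e\ge v_x/(2\tau)$. ∎

Let $h_\pi(x)=1-\sum_y\sqrt{\pi(y\mid x)\pi^\star(y\mid x)}\in[0,1]$.

**Lemma A.2 (Maximal inequalities).** Maxima over $\pi$ range over $\Pi$.

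(a) For independent $\xi_j$ and functions $g_\pi$ with values in $[0,1]$,
$$\mathbb E\max_\pi\sum_j\big(\tfrac12\mathbb Eg_\pi(\xi_j)-g_\pi(\xi_j)\big)\le d.$$

(b) For any weights $w_x\ge0$ with $w_x\rho\le A$,
$$\mathbb E\max_\pi\sum_iw\big(\rho_if_i+2h_\pi(x_i)\big)\le2Ad.$$

(c) For any coefficients $\kappa_x>0$, the variable $Y=\max_\pi\big[-\sum_i(\frac12f_i^2+\kappa z_if_i)\big]$ satisfies
$$\mathbb EY\le2d\max_x\kappa_x^2,\tag{4}$$
$$\mathbb EY\le16d\max_x\kappa_x^2v_x+\frac{4N}{n^2}\max_x\kappa_x^2e^{-nv_x/4}.\tag{5}$$

*Proof.* If $\mathbb Ee^{\eta X_\pi}\le1$ for every $\pi$, Jensen's inequality gives $\mathbb E\max_\pi X_\pi\le d/\eta$. We verify this condition in each case.

(a) Take $\eta=1$ and use $e^{-g}\le1-g/2$ on $[0,1]$.

(b) Take $\eta=1/(2A)$. Concavity gives $e^{\eta w\rho f}\le1+(w\rho/A)(e^{f/2}-1)$. The right side has mean $1-wh_\pi/A\le e^{-2\eta wh_\pi}$ under $\pi_t(\cdot\mid x)$. Multiply over rollouts, conditionally on the prompts.

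(c) Fix one group and its prompt, and put $\Delta_l=r_l-p_x$. For a uniformly random subset $I$ of the group,
$$-\sum_i\big(\tfrac12f_i^2+\kappa z_if_i\big)=\mathbb E_I\Big[-\sum_{i\in I}f_i^2-\frac{4\kappa}n\sum_{i\in I}f_i\sum_{l\notin I}\Delta_l\Big].$$
By Jensen's inequality, it suffices to bound the exponential moment for each fixed $I$. The cases where $I$ is empty or the whole group are immediate.

Otherwise, condition on the responses in $I$ and put $\mu=(4\eta\kappa/n)\sum_{i\in I}f_i$. Since $|I|(K-|I|)\le n^2$, Cauchy–Schwarz gives
$$(K-|I|)\mu^2\le16\eta^2\kappa^2\sum_{i\in I}f_i^2.$$
Hoeffding's lemma gives $\mathbb Ee^{-\mu\Delta_l}\le e^{\mu^2/8}$. The exponential moment is therefore at most one when $\eta\le1/(2\kappa^2)$. Independence of the groups proves (4).

For (5), let $\bar f_i$ be $f_i$ clipped to $[-\kappa v,\kappa v]$. Completing the square in $f_i-\bar f_i$ shows that
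$$\tfrac12f_i^2+\kappa z_if_i\ge\tfrac12\bar f_i^2+\kappa z_i\bar f_i-\tfrac12\kappa^2(|z_i|-v)_+^2.$$
Repeat the argument with $\bar f$ and $\eta=1/(16\max_x\kappa_x^2v_x)$. Now $|\mu|\le1$, so we may use $\mathbb Ee^{-\mu\Delta_l}\le e^{v\mu^2}$. This gives the first term of (5). The second follows from
$$\mathbb E(|z_i|-v)_+^2\le\frac4{n^2}\mathbb Ee^{n(|z_i|-v)/2}\le\frac8{n^2}e^{-nv/4}.\qquad∎$$

## B Missing Proofs in Section 3: Upper Bounds

In this appendix $f_i$ refers to $\widehat\pi$, and $H=\mathbb E\sum_ih_{\widehat\pi}(x_i)$.

Apply the triangle inequality to $\sqrt\pi$ and $\sqrt{\pi^\star}$, restricted to wrong responses. It shows that $\pi$ fails at $x$ with probability at most
$$\big(\sqrt{\varphi_x}+\sqrt{2h_\pi(x)}\big)^2\le2\varphi_x+4h_\pi(x).\tag{6}$$
Lemma A.2(a), applied to the $m$ prompts, then gives
$$\mathbb E[1-J(\widehat\pi)]\le2\max_x\varphi_x+\frac{8d}m+\frac{8H}N.\tag{7}$$

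### B.1 Theorems 3.1 and 3.2

Since $G(\widehat\pi)\le0$, equation (2) gives $-\sum_iw\rho_if_i\le Y$. By Lemmas A.1(b) and A.2(b),
$$2H\min_xw_x\le2d\max_x\tau_x^{-1}+\mathbb EY.\tag{8}$$

For Theorem 3.1 we may assume $\tau\le p/2$, since otherwise $e^{-p/\tau}\ge e^{-2}$. Then $w_x\ge p/(4\tau)$, so (4) and (8) give $H\le8d/(p\tau)$. Hence
$$\mathcal R_{\rm mean}\le2e^{-p/\tau}+\frac{8d}m+\frac{64d}{Np\tau}.$$

For Theorem 3.2 we have $\varphi_x\le e^{-L}$, $w_x\ge L/2$, $\kappa_x\le4L/p$ and $\kappa_x^2v_x\le8L^2/p$. Using $np\ge8L$ in (5), inequality (8) becomes
$$LH\le\frac{8Ld}p+\frac{128L^2d}p+Ne^{-L}.$$
Thus $H/N\le17d/m+e^{-L}$, and (7) completes the proof. ∎

### B.2 Theorem 3.3

We first bound $b_i$. Recall that $\kappa_x\le1/p_x$. If $z_i\ge-p_x/2$, then $b_i\le\kappa^2z_i^2$. The opposite event has probability at most $e^{-np_x/8}$ by Chernoff's bound, and on it $b_i\le\log(1+ap_x)\le1/\tau$. Under (3),
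$$\mathbb Eb_i^2\le\frac4{(np)^2}+\frac{e^{-np/8}}{\tau^2}\lesssim\frac1{(Kp)^2}.\tag{9}$$

Since $\frac18f^2-bf\ge-2b^2$,
$$0\ge G(\widehat\pi)\ge\frac18\sum_if_i^2+\frac12\sum_i\big(\tfrac12f_i^2+2\kappa z_if_i\big)-2\sum_ib_i^2.$$
Applying (5) with coefficients $2\kappa_x$ yields
$$F:=\mathbb E\sum_if_i^2\lesssim\frac dp+\frac N{(Kp)^2}.\tag{10}$$

**Unrestricted classes.** We have $\mathbb E\rho_i^2\le1/p$. Lemma A.2(b) with unit weights, followed by Cauchy–Schwarz, gives
$$2H\le\frac{2d}p+\sqrt{\frac{NF}p}.\tag{11}$$
Substitute (10) and (11) into (7), and use $\varphi_x\le e^{-1/\tau}/p$ and $Np\ge m$. This proves $\mathcal R_{\rm part}\lesssim\Psi$.

**Capped classes.** We may assume $\tau^2\le p$. Let $E_\pi(x)$ be the set of wrong responses with $\log(\pi/\pi^\star)\ge1/(2\tau)$. The failure probability of $\pi$ at $x$ is at most
$$e^{1/(2\tau)}\varphi_x+g_\pi(x),\qquad g_\pi(x)=\min\{1,\ \pi_t(E_\pi(x)\mid x)/p\}.$$
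The first term is at most $e^{-1/(2\tau)}/p\le8\tau^2/p$.

At most $4\tau^2\sum_if_i^2$ rollouts fall in the sets $E_{\widehat\pi}(x)$. Apply Lemma A.2(a) first to the responses, conditionally on the prompts, and then to the prompts. This gives
$$\mathbb E\,\mathbb E_{x\sim\mathcal D}\,g_{\widehat\pi}(x)\le\frac{2d}m+\frac2{Np}(2d+8\tau^2F)\lesssim\frac dm+\frac{\tau^2}p.\qquad∎$$

## C Missing Proofs in Section 3: Lower Bounds

Set $D=\lfloor d\rfloor$, so that $2^D+1\le e^d$. By Lemma A.1, the capped class $\{\pi^\star\}$ at pass rate $p$ already gives the terms $e^{-p/\tau}$ and $\min\{1,e^{-1/\tau}/p\}$.

### C.1 Two Constructions

**Lemma C.1 (Bound for all algorithms).** Every algorithm using these data has worst-case error $\gtrsim\min\{1,d/m+d/(Np)\}$, even on capped classes with all pass rates equal to $p$.

*Proof.* Take $D$ prompts of probability $\alpha/D$ each, and put the remaining probability on one fixed prompt. Each of the $D$ prompts has three responses, with probabilities $p,p,1-2p$. An independent fair bit determines which of the first two is the only correct one. Let $\Pi$ consist of the $2^D$ ideal updates.

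A given group contains one of the two candidates of a given prompt with probability at most $(\alpha/D)\min\{1,2Kp\}$. Choose
$$\alpha=\min\Big\{1,\frac D{2m\min\{1,2Kp\}}\Big\}.$$
With probability at least $1/2$, neither candidate is ever sampled. On that event the bit is independent of the data, so the conditional failure probability at this prompt is at least $1/2$. The error is therefore at least $\alpha/4$. ∎

The main construction uses $D$ *probe* prompts. Each has probability $1/(2D)$, one correct response, one wrong response, and pass rate $q\in[p,1/2]$. The probes share a temperature. Write $\kappa$ and $\varphi$ for their common values, and let $\beta$ be the mean of $b_i$ on a wrong probe rollout.

**Lemma C.2 (Fitting baseline noise).** There are absolute constants $c_0,c_1\in(0,1/4)$ with the following property. Suppose that
$$D\le\min\{m,Nq\},\qquad\varphi\le c_0,\qquad\beta\le c_0\kappa\sqrt{Dq/N}.\tag{12}$$
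Let $\pi^\circ$ be a policy on the remaining prompts whose contribution $G^\circ$ to (2) satisfies
$$\mathbb E(G^\circ)_+\le\tfrac14c_1^2\kappa^2qD.\tag{13}$$
Then there is a class of $2^D+1$ policies, containing $\pi^\star$, for which $\widehat\pi$ equals $\pi^\circ$ on the remaining prompts with probability at least $c_1/2$. The class is capped if $\pi^\circ$ is.

*Proof.* **Moments.** For one probe group with $k$ successes, put $V=\sum_i(1-r_i)z_i$ and $V'=\sum_ir_iz_i$. With $\Delta_i=r_i-q$ and $Q=\frac1n\sum_{i\ne l}\Delta_i\Delta_l$,
$$V=(1-q)\sum_i\Delta_i-Q,\qquad V'=q\sum_i\Delta_i+Q.$$
The variables $\sum_i\Delta_i$ and $Q$ are centered and orthogonal, and $\mathbb EQ^2\le4q^2$. Hence
$$\mathbb EV^2\asymp Kq,\qquad\mathbb EV'^2\le3Kq^2.\tag{14}$$
Also $V=(K-k)(k-nq)/n$, so $|V|\le2|k-Kq|+2q$ and $\mathbb EV^4\lesssim Kq+(Kq)^2$.

Let $U_x$ and $U'_x$ be the sums of $V$ and $V'$ over the groups at probe $x$. Each is a sum of $m$ independent centered terms. Put $\sigma^2=Nq/D$, which is at least $\max\{1,Kq\}$ by (12). Then
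$$\mathbb EU_x^2\asymp\sigma^2,\qquad \mathbb EU_x^4\le3(\mathbb EU_x^2)^2+\frac m{2D}\mathbb EV^4\lesssim\sigma^4,\qquad\mathbb E|U'_x|\le\sigma.$$
It follows that $\mathbb E(U_x)_+=\frac12\mathbb E|U_x|\gtrsim\sigma$.

Thus $S=\sum_x(U_x)_+$ satisfies $\mathbb ES\gtrsim D\sigma$ and $\mathbb ES^2\lesssim D^2\sigma^2$. The Paley–Zygmund inequality gives an absolute $\theta\in(0,1)$ with
$$\mathbb P(S\ge\theta D\sigma)\ge\theta.$$
Set $c_0=\theta^2/12$ and $c_1=\theta^2/8$.

**The class.** Put $\gamma=\theta\kappa D\sigma/(2N)$. To *switch* a probe, multiply its wrong-response probability under $\pi^\star$ by $e^{-\gamma}$ and give the released mass to the correct response. This respects the cap. The log-probability of the correct response rises by at most $2\varphi\gamma\le\gamma$.

The class consists of $\pi^\star$ and one policy for each subset of the probes. That policy switches the subset, follows $\pi^\star$ on the other probes, and follows $\pi^\circ$ elsewhere.

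**The minimizer.** Consider the policy that switches exactly the probes with $U_x>0$. Since $b_i\ge0$, the probes contribute at most $\frac12N\gamma^2-\gamma\kappa S+\gamma\Lambda$ to (2), where
$$\Lambda=2\varphi\kappa\sum_x|U'_x|+\sum_{\text{wrong probe rollouts}}b_i.$$
By (12), $\mathbb E\Lambda\le3c_0\kappa D\sigma$. Markov's inequality gives $\mathbb P(\Lambda>\theta\kappa D\sigma/2)\le\theta/2$. So, with probability at least $\theta/2\ge c_1$, the probe contribution is at most
$$\tfrac12N\gamma^2-\tfrac12\gamma\theta\kappa D\sigma=-c_1\kappa^2qD.$$

By (13), $G^\circ$ exceeds $c_1\kappa^2qD/2$ with probability at most $c_1/2$. Therefore some policy has $G<0$ with probability at least $c_1/2$. On that event $\widehat\pi\ne\pi^\star$, so $\widehat\pi$ follows $\pi^\circ$. ∎

Several choices of $\pi^\circ$ use a *leaking prompt*. Under $\pi_t$ it has a correct response of probability $p$, an ordinary wrong response of probability $1-p-\omega$, and a rare wrong response of probability $\omega$. A *leak of size $u$* multiplies the correct probability under $\pi^\star$ by $e^{-u}$ and gives the released mass to the rare response.

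With all other parameters fixed, the rare response contributes $O(\omega\log^2(1/\omega))$ to (2) in expected absolute value. We choose $\omega$ last and write this contribution as $o(1)$. For $u\le1$, the leak causes failure probability at least $u/2$ at this prompt.

### C.2 Theorems 3.1 and 3.2

Take $q=1/2$ for Theorem 3.1. Take $q=p$ and $\tau=\tau(p)$ for Theorem 3.2. In view of Lemma C.1 and the singleton class, it remains to prove
$$\mathcal R_{\rm mean}\gtrsim\min\Big\{1,\frac{qD}{Np\tau}\Big\}.\tag{15}$$

**Reduction to (12).** If $\tau>p/2$ or $\varphi>c_0$, then $e^{-p/\tau}\gtrsim1$ and the singleton class suffices. If $D>\min\{m,Np\}$, Lemma C.1 suffices.

Otherwise, Lemma A.1 gives $\beta=w\rho_-\le2(q/\tau)e^{-q/\tau}$. If the last condition of (12) fails, then
$$\frac{qD}{Np\tau}\le\frac{qD}{N\tau^2}\lesssim(q/\tau)^2e^{-2q/\tau}\le e^{-p/\tau},$$
and the singleton class again suffices. All these classes are capped. We may therefore assume (12) and $\tau\le p/2$, also when proving the capped bound.

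**Unrestricted classes.** Give probability $1/2$ to a leaking prompt, and let $\pi^\circ$ have a leak of size $u\le1$. On a correct rollout, $\widetilde s_i-\log\rho_i\le1/\tau$. Such a rollout contributes at most $u^2/2+u/\tau\le2u/\tau$ to (2). Hence
$$\mathbb E(G^\circ)_+\le Npu/\tau+o(1).$$
The choice $u=\min\{1,c_1^2qD/(8Np\tau)\}$ satisfies (13). Lemma C.2 gives error at least $c_1u/8$, which proves (15).

**Capped classes.** Take $q=1/2$. Give probability $\alpha\le1/2$ to a two-response prompt of pass rate $p$, and let $\pi^\circ$ be uniform there. Put the remaining probability on a prompt where $\pi^\circ=\pi^\star$. This policy is capped.

Write $L=p/\tau\ge2$. At the modified prompt, Lemma A.1 gives $f\in[-1,0]$ on the correct response and $f\in[0,2L]$ on the wrong one. Each correct rollout contributes at most $2/\tau$, and each wrong rollout at most $2L^2+fz_i/\tau$. By (14), the sum of $z_i$ over these wrong rollouts has second moment $\lesssim N\alpha p$. Therefore
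$$\mathbb E(G^\circ)_+\lesssim L^2\big(N\alpha+\sqrt{N\alpha/p}\big).$$
For $\alpha=\min\{1/2,cD/(Np^2)\}$ with $c\le1$, the right side is $\lesssim\sqrt c\,D/\tau^2$. A small absolute $c$ ensures (13), and the error is at least $c_1\alpha/4$. ∎

### C.3 Proposition 3.4

Let $\mathcal D$ be concentrated on a leaking prompt, or on any number of identical copies of it. Put $\beta=\mathbb Eb_i$. Since $b_i$ is independent of $y_i$, this agrees with the earlier definition.

From $\varphi\le1/4$ and Lemma A.1(a), we have $\kappa\ge1/(2p)$. Also $b_i\ge\frac12\kappa^2(z_i)_-^2$. The two moment facts give
$$\beta\ge\frac{\kappa^2}8(\mathbb E|z_i|)^2\ge\frac{\kappa^2v^2}{8(1+3nv)}\ge\frac1{128(1+3Kp)}.\tag{16}$$

Put $\gamma=\min\{\beta,1\}$ and $u=\gamma/(2\sqrt p)\ge\gamma$. Define $\pi'$ by $f=-u$ on the correct response and $f=\gamma$ on the ordinary wrong response. The rare response takes the remaining mass, which is positive because
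$$\varphi(e^\gamma-1)\le\tfrac e4(1-e^{-\gamma})<(1-\varphi)(1-e^{-u}).$$
The expected contribution of one rollout to $G(\pi')$ is
$$(1-p)\Big(\frac{\gamma^2}2-\gamma\beta\Big)+p\Big(\frac{u^2}2+u\beta\Big)+o(1)\le\gamma\beta\Big(-\frac7{16}+\frac18+\frac{\sqrt p}2\Big)+o(1)<0.$$
By the law of large numbers, the minimizer over $\{\pi^\star,\pi'\}$ is $\pi'$ with probability tending to one. Finally,
$$J(\pi')\le\exp\Big(-\frac{\min\{\beta,1\}}{2\sqrt p}\Big),\tag{17}$$
and (16) completes the proof. ∎

### C.4 Theorem 3.3

Let $\overline{\mathcal R}=\sup_{m'\ge m}\mathcal R_{\rm part}(m',K,\tau)$. The first two terms of $\Psi$ are already established. We may assume $\varphi\le c_0$ at pass rate $p$ and $D\le\min\{m,Np\}$, since otherwise $\overline{\mathcal R}\gtrsim1$. Proposition 3.4 then gives the third term.

For the fourth, put $\psi=\min\{1,p^{-1}\sqrt{D/N}\}$. If $\overline{\mathcal R}>c_0\psi/8$, there is nothing to prove. Otherwise (17) implies $\min\{\beta,1\}\le4\sqrt p\,\overline{\mathcal R}<1$. Since $\kappa\ge1/(2p)$,
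$$\beta\le\frac{c_0}2\sqrt{\frac D{Np}}\le c_0\kappa\sqrt{\frac{Dp}N}.$$
Thus (12) holds with $q=p$.

Give probability $1/2$ to a leaking prompt, with a leak of size $u=c\psi$ and $c\le1$. Each correct rollout there contributes $u^2/2-u\kappa z_i+ub_i$. Using the bound on $V'$ in (14) and $\kappa\le1/p$,
$$\mathbb E(G^\circ)_+\lesssim Npu^2+u\sqrt N+uNp\beta+o(1)\lesssim\frac{cD}p.$$
Since $\kappa^2pD\ge D/(4p)$, a small absolute $c$ ensures (13). Lemma C.2 gives $\overline{\mathcal R}\gtrsim\psi$. ∎

## D Missing Proofs in Section 4

### D.1 Corollary 4.1

The following choices, with suitable absolute constants, give the upper bounds.

| Method | Temperature | Order of $K$ | Order of $m$ |
|---|---|---|---|
| PMD-mean, common | $p/\log(C/\varepsilon)$ | $2$ | $d\log(1/\varepsilon)/(p^2\varepsilon)$ |
| PMD-mean, adaptive | $v_x/\log(C/\varepsilon)$ | $\log(1/\varepsilon)/p$ | $d/\varepsilon$ |
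| PMD-part | $1/\log(C/(p\varepsilon))$ | $1/(p^{3/2}\varepsilon)$ | $d/(\sqrt p\,\varepsilon)$ |
| PMD-part, capped | $c\sqrt{p\varepsilon}$ | $\log(1/(p\varepsilon))/p$ | $d/\varepsilon$ |

For PMD-mean, error at most $\varepsilon$ forces $1/\tau\gtrsim\log(1/\varepsilon)/p$ at pass rate $p$. Substituting this into Theorems 3.1 and 3.2 gives the two unrestricted lower bounds. The fourth term of $\Psi$ gives the one for PMD-part. The capped lower bounds follow from Theorem 3.1 and Lemma C.1. ∎

### D.2 Theorem 4.2

**Upper bounds.** With one prompt, (6) bounds the error by $2\varphi+4H/N$.

For PMD-mean, we may assume $\tau\le p/2$. Completing the square gives $Y\le\sum_iz_i^2/(2\tau^2)$, so $\mathbb EY\le v/\tau^2$. Then (8) yields $H\le2d/v+1/\tau$.

For PMD-part, $G(\widehat\pi)\le0$ and Cauchy–Schwarz give $\sum_if_i^2\le4\sum_i(b_i-\kappa z_i)^2$. By (9), $F\lesssim1/p$. Then (11) yields $H\lesssim(d+\sqrt N)/p$.

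**Lower bounds.** The singleton class gives the first term for each method.

For $d/(Np)$, put $\alpha=\min\{1/2,D/(4Np)\}$. Take $D$ pairs of responses, each response of probability $\alpha p/D$, and let a fair bit select the correct member of each pair. Add a correct response of probability $(1-\alpha)p$ and a wrong response carrying the rest. Let $\Pi$ consist of the $2^D$ ideal updates.

Every policy in $\Pi$ puts mass $(1-\varphi)\alpha/D$ on one member of each pair. Each pair is unsampled with probability at least $1/2$, and in that case the chosen member is wrong with probability $1/2$. The error is at least $(1-\varphi)\alpha/4$. Together with the singleton bound $\varphi$, this gives the second term.

For the last terms, we may assume that $Np$ exceeds a large absolute constant and that $\varphi\le c_0$. Use one leaking prompt and the class $\{\pi^\star,\pi'\}$. The policy $\pi'$ has $f=-\gamma$ on the ordinary wrong response and $f=-u$ on the correct one, and sends all released mass to the rare response. Unless the rare response is sampled, which has probability $o(1)$, the wrong rollouts contribute at most
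$$\tfrac12N\gamma^2-\gamma\kappa V+\gamma\sum_{i:r_i=0}b_i.$$

This is the probe contribution in Lemma C.2 with $D=1$, $q=p$, $U_x=V$ and no $U'_x$ term. The same moment bounds hold. Under (12), the same choice of $\gamma$ therefore makes it at most $-c_1\kappa^2p$ with probability at least $c_1$, after decreasing the absolute constants if necessary.

For PMD-mean, the reduction to (12) in Section C.2 applies with $D=1$. For PMD-part, (9) gives $\beta\lesssim1/(Np)$, which implies (12) when $Np$ is large.

The correct rollouts are bounded as in Sections C.2 and C.4. They satisfy (13) for $u=c\min\{1,1/(N\tau)\}$ and $u=c\min\{1,1/(p\sqrt N)\}$, respectively. Thus $\pi'$ is selected with constant probability, and the error is $\gtrsim u$. ∎
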